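# Causal Order in the Poisson Branching Structural Causal Model: A Short Proof Using Single-Event Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts are often produced by events that trigger further events. The Poisson Branching Structural Causal Model (PB-SCM) describes such data through binomial thinning and Poisson noise. An isolated edge of this model cannot be oriented, but Qiao et al. (2024) proved that high-order cumulants reveal the causal order under suitable conditions on directed paths. Their proof differentiates a generating function recursively along a tree and then treats root and non-root causes in turn. In this work, we give a short, self-contained proof that needs neither step. A cumulant of the data is a weighted moment of the cascade started by a single noise event. The law of that cascade never has to be computed, because it is enough to know that all its thinnings can succeed at once. The argument proves the full theorem, removes the root assumption from one of its conditions, and determines exactly when the cumulant test succeeds.

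## Introduction

Count data are common wherever one kind of event sets off another. In a communication network, for example, a fault may raise an alarm, which may raise further alarms. An operator who records only the totals would like to know which count drives which.

Conditional independence determines a causal graph only up to Markov equivalence, so further orientation requires a model for the counts. Qiao et al. (2024) introduced the PB-SCM, built on the thinning operator of Steutel and van Harn (1979). Their main result is a cumulant test for the causal order, with graphical conditions under which it succeeds. Xiang et al. (2024) then derived the probability generating function of the model in closed form and used it to identify directions that the cumulant test misses. Qiao et al. (2026) extended that approach to latent confounding through a trie representation of the monomials. Gao, Cai, and Hara (2026) proved that the whole graph is identifiable when every non-sink has non-Poisson noise, a setting that excludes the one studied here. The three works on Poisson noise all proceed by working out the structure of a generating function.

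For the cumulant test, much less information is needed. Follow one fault through the network. It can raise at most one alarm of a given type along each directed path, and with positive probability it does so along every path. The largest possible number of such alarms is therefore the number of paths, and we show that the test measures exactly these maxima.

The tools behind this observation are classical. Grouping events by the noise event that started them is the cluster representation of Hawkes and Oakes (1974). The passage from cumulants to cluster moments is the compound Poisson formula (Feller 1968, Chapter XII; Daley and Vere-Jones 2003, Section 6.3). The closest use we know is by Jovanović, Hertz, and Rotter (2015), who express Hawkes cumulants as probabilities of belonging to one cluster. The test statistic, the expansion along paths, and the idea of comparing path counts are due to Qiao et al. (2024).

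Our contribution is to recognize their statistic as a binomial moment of a single cascade. This one identity shows both that the statistic is observable and when it vanishes. Their main result follows, and their supporting identifiability theorems become by-products. Complete proofs are in the supplement, and they use no theorem from the works above.

## Poisson Branching Structural Causal Model

This section recalls the model and the statistics on which the test is based.

### Problem Formulation

Let $G=(V,E)$ be a finite directed acyclic graph, and let $Pa(v)$ be the set of parents of $v$. Write $\mathbf P^{m\leadsto v}$ for the set of directed paths from $m$ to $v$, and put $p_{m,v}=|\mathbf P^{m\leadsto v}|$. One-vertex paths are allowed, so $p_{v,v}=1$. The ancestors of $v$ are $An(v)=\{m\ne v:p_{m,v}\ge1\}$, and $An(i,j)=An(i)\cap An(j)$. A root is a vertex without parents.

**Definition 1 (PB-SCM).** Given $\alpha_{u,v}\in(0,1]$ for each edge and $\mu_v>0$ for each vertex, the counts satisfy

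$$X_v=\sum_{u\in Pa(v)}\alpha_{u,v}\circ X_u+\epsilon_v,\qquad \epsilon_v\sim\mathrm{Pois}(\mu_v).\tag{1}$$

Here $\alpha\circ X$ is the sum of $X$ Bernoulli($\alpha$) coins, and all coins and noises are independent.

To describe the descendants of one noise event, we index the coins by paths.

**Definition 2 (Cascade).** Give each path $P$ with at least one edge an independent coin $\xi_P\sim\mathrm{Bern}(\alpha_{u,v})$, where $u\to v$ is its last edge. A path is *open* if all coins on its initial segments, including its own coin, equal 1. In particular, one-vertex paths are open. Let $I_P$ be the indicator that $P$ is open. The *cascade* of $m$ consists of the open paths starting at $m$, and its size at $v$ is

$$N_{m,v}=\sum_{P\in\mathbf P^{m\leadsto v}}I_P .$$

Take independent copies $\xi^{(1)},\xi^{(2)},\dots$ of this family of coins, independent of the noises. For a path $P$ starting at $m$, set

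$$Y_P=\sum_{r=1}^{\epsilon_m}I_P^{(r)}.$$

Thus $Y_P$ is $\epsilon_m$ thinned successively along $P$, and two paths share the thinnings of their common initial segment. These are the variables written $A\circ\epsilon_m$ by Qiao et al. (2024).

**Lemma 1 (Path expansion).** *The variables $X_v=\sum_{P\text{ ending at }v}Y_P$, for $v\in V$, have the joint law given by Eq. (1).*

We use this realization throughout.

**Goal:** Decide the causal order of two vertices $i$ and $j$ from the law of $(X_i,X_j)$.

### Preliminary

The joint cumulant of $Z_1,\dots,Z_n$, with repetitions allowed, is

$$\kappa(Z_1,\dots,Z_n)=\frac{\partial^n}{\partial t_1\cdots\partial t_n}\log\mathbb E\,e^{t_1Z_1+\dots+t_nZ_n}\Big|_{t=0}.$$

The test uses the cumulants $\mathcal C^{(n+1)}_{i,j}=\kappa(X_i,X_j,\dots,X_j)$, in which $X_j$ appears $n\ge1$ times, through the following statistic.

**Definition 3 ($k$-path cumulants summation).** For $i\ne j$ and $k\ge1$,

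$$\tilde\Lambda_k(X_i\leadsto X_j)=\sum_{m\in V}\ \sum_{P\in\mathbf P^{m\leadsto i}}\ \sum_{\{Q_1,\dots,Q_k\}}\kappa(Y_P,Y_{Q_1},\dots,Y_{Q_k}),\tag{2}$$

where the last sum runs over the $k$-element subsets of $\mathbf P^{m\leadsto j}$.

Only $m=i$, $m=j$ and $m\in An(i,j)$ can contribute. Eq. (2) is therefore Definition 5 of Qiao et al. (2024) written as one sum.

## Identifiability

We first express cumulants as cascade moments (Theorem 1) and illustrate the resulting asymmetry on a triangle. We then show that $\tilde\Lambda_k$ is observable and detects path counts (Theorem 2). The main result (Theorems 3 and 4) follows by comparing these counts.

For a set $S$ of paths, let $Y(S)=\sum_{P\in S}Y_P$, and let $N_m(S)$ be the number of open paths in $S$ that start at $m$.

**Theorem 1 (Cumulants as cascade moments).** *For any sets of paths $S_1,\dots,S_n$, not necessarily distinct,*

$$\kappa\big(Y(S_1),\dots,Y(S_n)\big)=\sum_{m\in V}\mu_m\,\mathbb E\big[N_m(S_1)\cdots N_m(S_n)\big].$$

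If $S$ is the set of all paths ending at $v$, then $Y(S)=X_v$ and $N_m(S)=N_{m,v}$. Hence

$$\mathcal C^{(n+1)}_{i,j}=\sum_{m\in V}\mu_m\,\mathbb E\big[N_{m,i}\,N_{m,j}^{\,n}\big].\tag{3}$$

### Motivating Example

Consider the triangle used by Qiao et al. (2024), with edges $X_1\xrightarrow{a}X_2$ and $X_1\xrightarrow{b_1}X_3\xrightarrow{b_2}X_2$. By Eq. (3),

$$\mathcal C^{(3)}_{i,j}-\mathcal C^{(2)}_{i,j}=\sum_m\mu_m\,\mathbb E\big[N_{m,i}\,N_{m,j}(N_{m,j}-1)\big].$$

This is positive exactly when a single cascade can reach $i$ at least once and $j$ at least twice.

Only vertex 2 can be reached twice. That requires a cascade from vertex 1 in which all three coins succeed, and such a cascade also reaches vertices 1 and 3 once each. The difference therefore equals $2\mu_1ab_1b_2$ for $(i,j)=(1,2)$ and $(3,2)$, and it vanishes for the reversed pairs. Both edges into vertex 2 are oriented for the same reason, although only one of them leaves a root.

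### Reading Path Counts from Cumulants

The general statistic replaces "twice" by "$k$ times."

**Theorem 2 (Binomial moment formula).** *For $i\ne j$ and $k\ge1$,*

$$\tilde\Lambda_k(X_i\leadsto X_j)=\sum_{m\in V}\mu_m\,\mathbb E\Big[N_{m,i}\binom{N_{m,j}}{k}\Big].\tag{4}$$

*Consequently:*

*(a) The statistic is determined by the law of $(X_i,X_j)$. Explicitly, if $\binom xk=\sum_{n=1}^k c_{k,n}x^n$, then*

$$\tilde\Lambda_k(X_i\leadsto X_j)=\sum_{n=1}^k c_{k,n}\,\mathcal C^{(n+1)}_{i,j}.$$

*(b) The statistic is nonzero if and only if some vertex $m$ has $p_{m,i}\ge1$ and $p_{m,j}\ge k$.*

For instance, $\tilde\Lambda_2=(\mathcal C^{(3)}-\mathcal C^{(2)})/2$ and $\tilde\Lambda_3=(\mathcal C^{(4)}-3\mathcal C^{(3)}+2\mathcal C^{(2)})/6$. Although these expressions have mixed signs, every term of Eq. (4) is nonnegative. This is why no genericity assumption on the parameters is needed.

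### Identification for Root and Non-Root Causes

Say that an integer $k\ge1$ *separates* the ordered pair $(i,j)$ if

$$\tilde\Lambda_k(X_i\leadsto X_j)\ne0\qquad\text{and}\qquad\tilde\Lambda_k(X_j\leadsto X_i)=0.$$

**Theorem 3 (Identification of the causal order).** *If some $k$ separates $(i,j)$, then $j$ is not an ancestor of $i$. In particular, if $i$ and $j$ are adjacent, then $i$ is a parent of $j$.*

By Theorem 2(a), this conclusion holds in every PB-SCM with the same law for $(X_i,X_j)$, so the order is identifiable. The next theorem says when a separating $k$ exists.

**Theorem 4 (Graphical characterization).** *Let $i\in An(j)$, and put*

$$d_i=\max_{m\in An(i)\cup\{i\}}p_{m,i},\qquad d_j=\max_{m\in An(i)\cup\{i\}}p_{m,j}.$$

*Then $k$ separates $(i,j)$ if and only if $d_i<k\le d_j$. Such a $k$ exists in each of the following cases:*

*(i) There are at least two directed paths from $i$ to $j$.*

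*(ii) Some vertex $m$ that maximizes $p_{m,i}$ over $An(i,j)$ has a directed path to $j$ avoiding $i$.*

Theorems 3 and 4 contain Theorems 6 and 7 of Qiao et al. (2024), including the version of Theorem 7 in their supplement, where $i$ is any ancestor of $j$. Their condition (i) also requires $i$ to be a root, which is not needed.

The exact criterion covers further graphs. Take the edges

$$z\to i,\quad z\to c\to i,\quad i\to j,\quad w\to i,\quad w\to j,\quad w\to e\to j.$$

Condition (i) fails because $p_{i,j}=1$. Condition (ii) fails because the only maximizer, $z$, reaches $j$ only through $i$. Yet $d_i=p_{z,i}=2$ and $d_j=p_{w,j}=3$, so $k=3$ orients the edge.

### Relation to Earlier Proofs

Qiao et al. (2024) begin with a reducibility theorem, proved through four lemmas that build and differentiate a moment generating function along a tree. They then expand the cumulants and count terms for a root cause, extend the expansion to a general cause, and compare path counts.

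We retain the path expansion and the final comparison. Everything between them is replaced by one compound Poisson calculation and Eq. (4). That equation also supplies the positivity of the statistic, which their argument leaves implicit. Their intermediate theorems are not used here, but each can be read off:

- **Reducibility (their Theorem 1).** For paths starting at $m$, our Theorem 1 gives $\kappa(Y_{P_1},\dots,Y_{P_n})=\mu_m\Pr(P_1,\dots,P_n\text{ are all open})$. Repeating a path does not change this event.

- **The cumulant expansions (their Theorems 2 and 5).** Sorting the maps from an $n$-set to an $x$-set by their image gives $x^n=\sum_{k=1}^n\sigma(n,k)\binom xk$. Here $\sigma(n,k)$ is the number of surjections from an $n$-set onto a $k$-set, which is their sum of multinomial coefficients. Eqs. (3) and (4) then give $\mathcal C^{(n+1)}_{i,j}=\sum_{k=1}^n\sigma(n,k)\,\tilde\Lambda_k(X_i\leadsto X_j)$.

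- **The root case (their Theorems 3 and 4).** If $i$ is a root, then $p_{m,i}=0$ for all $m\ne i$. By Theorem 2 with $k=2$, we always have $\mathcal C^{(3)}_{j,i}=\mathcal C^{(2)}_{j,i}$, while $\mathcal C^{(3)}_{i,j}\ne\mathcal C^{(2)}_{i,j}$ exactly when $p_{i,j}\ge2$.

The later methods of Xiang et al. (2024) and Qiao et al. (2026) describe the individual terms of the generating function in order to obtain results beyond the cumulant test. Our proof needs no closed form, local generating function, or trie representation. We do not reprove their additional results, and our comparison with these two papers is one of method rather than line by line.

## Conclusion

We have proved the cumulant identifiability theorem for the PB-SCM from three facts: a cumulant of a Poisson sum is the rate times a moment of one summand, a cascade can use all its paths at once, and a path to a cause extends to a path to its effect. The proof treats all causes alike and holds for all coefficients in $(0,1]$. It also yields an explicit formula for the test statistic and the exact range of orders at which the test succeeds.

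## References

Daley, D. J.; and Vere-Jones, D. 2003. *An Introduction to the Theory of Point Processes*, Volume I, 2nd edition. Springer.

Feller, W. 1968. *An Introduction to Probability Theory and Its Applications*, Volume I, 3rd edition. Wiley.

Gao, P.; Cai, M.; and Hara, H. 2026. Causal DAG Identification for Count Data via Poisson Thinning Structural Equation Models. arXiv:2609.06098.

Hawkes, A. G.; and Oakes, D. 1974. A Cluster Process Representation of a Self-Exciting Process. *Journal of Applied Probability*, 11: 493–503.

Jovanović, S.; Hertz, J.; and Rotter, S. 2015. Cumulants of Hawkes Point Processes. *Physical Review E*, 91: 042802. arXiv:1409.5353.

Qiao, J.; Xiang, Y.; Chen, Z.; Cai, R.; and Hao, Z. 2024. Causal Discovery from Poisson Branching Structural Causal Model Using High-Order Cumulant with Path Analysis. In *AAAI*. arXiv:2403.16523.

Qiao, J.; Zeng, Z.; Cai, R.; Chen, Z.; and Hao, Z. 2026. On the Identifiability of Poisson Branching Structural Causal Model Under Latent Confounding. In *ICML*.

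Steutel, F. W.; and van Harn, K. 1979. Discrete Analogues of Self-Decomposability and Stability. *Annals of Probability*, 7: 893–899.

Xiang, Y.; Qiao, J.; Liang, Z.; Zeng, Z.; Cai, R.; and Hao, Z. 2024. On the Identifiability of Poisson Branching Structural Causal Model Using Probability Generating Function. In *NeurIPS*.

## Supplementary Material

### A. Proof of Lemma 1

Call $(P,r)$ an *event at $v$* if $P\in\mathbf P^{m\leadsto v}$ for some $m$, with $1\le r\le\epsilon_m$ and $I_P^{(r)}=1$. The sum in the lemma counts the events at $v$.

Visit the vertices in a topological order. At $v$, reveal $\epsilon_v$ and the coins of all paths ending at $v$. The events at earlier vertices are already determined at this point.

The one-vertex path contributes $\epsilon_v$ events at $v$. Every other event at $v$ extends a unique event $(P,r)$ at a parent $u$, and the extension $(Pv,r)$ is an event exactly when $\xi^{(r)}_{Pv}=1$. These are distinct, newly revealed Bernoulli($\alpha_{u,v}$) coins. The counts are therefore generated by Eq. (1). ∎

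### B. Proof of Theorem 1

Put $W_m=\sum_{l=1}^n t_lN_m(S_l)$, and let $W_m^{(r)}$ be its value in the $r$-th copy of the coins. Then

$$\sum_{l=1}^n t_lY(S_l)=\sum_{m\in V}\sum_{r=1}^{\epsilon_m}W_m^{(r)}.$$

Different pairs $(m,r)$ use disjoint sets of coins, so the $W_m^{(r)}$ are independent of one another and of the noises. Conditioning on the noises and using $\mathbb E\,z^{\epsilon_m}=e^{\mu_m(z-1)}$ gives

$$\log\mathbb E\,e^{\sum_l t_lY(S_l)}=\sum_m\log\mathbb E\big[(\mathbb E\,e^{W_m})^{\epsilon_m}\big]=\sum_m\mu_m\big(\mathbb E\,e^{W_m}-1\big).$$

Each $\mathbb E\,e^{W_m}$ is a finite sum of exponentials. Differentiating it once in each $t_l$ at $t=0$ gives $\mathbb E[N_m(S_1)\cdots N_m(S_n)]$. ∎

### C. Proof of Theorem 2

By Theorem 1 applied to singletons, each summand of Eq. (2) equals $\mu_m\mathbb E[I_PI_{Q_1}\cdots I_{Q_k}]$. The sum of $I_P$ over $P$ is $N_{m,i}$. The sum of $I_{Q_1}\cdots I_{Q_k}$ counts the $k$-element sets of open paths from $m$ to $j$, so it is $\binom{N_{m,j}}{k}$. This proves Eq. (4).

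For (a), expand the binomial coefficient in Eq. (4) in powers of $N_{m,j}$ and apply Eq. (3).

For (b), observe that

$$0\le N_{m,i}\binom{N_{m,j}}{k}\le p_{m,i}\binom{p_{m,j}}{k}.$$

The upper bound is attained when all the finitely many coins $\xi_P$ equal 1, which has positive probability. Thus the $m$-th term of Eq. (4) is nonnegative, and it is positive exactly when $p_{m,i}\ge1$ and $p_{m,j}\ge k$. ∎

### D. Proof of Theorem 3 and Theorem 4

Let $i\in An(j)$, and let $q_m$ count the paths from $m$ to $j$ that avoid $i$. Since $G$ is acyclic, the remaining paths from $m$ to $j$ are exactly the concatenations of a path from $m$ to $i$ with a path from $i$ to $j$. Hence, for every $m$,

$$p_{m,j}=p_{m,i}\,p_{i,j}+q_m\ \ge\ p_{m,i}.\tag{5}$$

In particular, $1\le d_i\le d_j$. Theorem 2(b) gives

$$\tilde\Lambda_k(X_i\leadsto X_j)\ne0\iff k\le d_j,\qquad \tilde\Lambda_k(X_j\leadsto X_i)\ne0\iff k\le d_i.$$

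In the second equivalence, the requirement $p_{m,j}\ge1$ follows from $p_{m,i}\ge k$ by Eq. (5).

Therefore $k$ separates $(i,j)$ exactly when $d_i<k\le d_j$, and no $k$ separates $(j,i)$. The latter statement, with the names $i$ and $j$ exchanged, is the contrapositive of Theorem 3.

It remains to show that $d_j>d_i$ in the two cases of Theorem 4.

In case (i), choose $m$ with $p_{m,i}=d_i$. Eq. (5) gives $d_j\ge p_{m,j}\ge2d_i>d_i$.

In case (ii), we have $An(i,j)=An(i)$ because $i\in An(j)$. The given maximizer satisfies $p_{m,i}\ge1=p_{i,i}$, so $p_{m,i}=d_i$. Since $q_m\ge1$, Eq. (5) gives $d_j\ge p_{m,j}\ge d_i+1$. ∎
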